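\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\I}{\mathcal I}
\newcommand{\K}{\mathcal K}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\C}{\mathbb C}
\newcommand{\nul}{\operatorname{null}}
\newcommand{\ev}{\operatorname{eigvec}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short convergence proof for the positive semidefinite and
positive semidefinite splitting iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PPS iteration of Masoudi and Salkuyeh solves a linear system by
alternating between two positive semidefinite parts of its matrix, each
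shifted by the same Hermitian positive definite matrix. They proved that for
a positive definite system it converges under any one of a list of conditions
on the splitting and the shift. We give a short proof of this theorem.
Comparing the norms of the two half-steps, and then adding the half-steps,
yields one requirement on any eigenvector whose eigenvalue has modulus one.
All but one of the conditions contradict this requirement at once, and the
remaining one follows by taking norms in the eigenvalue equation. We also
recover their bound and their formula for the spectral radius, which need only
semidefiniteness. Finally, for a fixed shift, we determine the positive
semidefinite parts that give convergence with every positive semidefinite
partner for which the sum is positive definite.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 65F08, 65F10.\\
\textbf{Key words:} Linear systems, positive semidefinite matrix, matrix
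splitting, Peaceman--Rachford iteration, convergence.

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{system}
  \A u=b,\qquad \A\in\C^{n\times n},\quad b\in\C^n,
\end{equation}
whose matrix is nonsingular but need not be Hermitian. A matrix is called
positive semidefinite (PSD) or positive definite (PD) when its Hermitian part
is Hermitian positive semidefinite (HPSD) or Hermitian positive definite
(HPD), respectively.

Many solvers for \eqref{system} write $\A$ as a sum of two matrices and treat
them implicitly in turn, following Peaceman and Rachford \cite{PR}. In the HSS
method of Bai, Golub and Ng \cite{BGN} the two matrices are the Hermitian and
skew-Hermitian parts of $\A$. The PSS method \cite{BGLY} pairs a PD matrix
with a skew-Hermitian one, and the shift-splitting method \cite{BYS} pairs it
with zero. Benzi \cite{Benzi} moved a portion of the Hermitian part into the
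second matrix. The usual convergence proof goes back to Kellogg
\cite{Kellogg}: the Cayley transform of a PSD matrix is a contraction, and a
strict one if the matrix is PD. Lions and Mercier \cite{LM} used the same
principle for monotone operators. When neither matrix is PD, the case of
equality has to be examined. For HSS this was done by Benzi and Golub
\cite{BG} for saddle point systems, and by Bai, Golub and Li \cite{BGL} for
general PSD systems.

Masoudi and Salkuyeh \cite{MS} allowed any two PSD matrices and any HPD shift,
and named the result the PPS method. Their main theorem, restated as
Theorem~\ref{main} below, lists conditions each of which gives convergence
when $\A$ is PD. To prove it they rescale by the square root of the shift,
establish two bounds for the eigenvalues, and derive a formula for the
spectral radius in terms of two quadratic forms. They then show that one of
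the forms is positive, by a case analysis for some conditions and by a matrix
identity for another.

Our proof keeps the half-step vector instead of eliminating it. Kellogg's
inequality shows that, for an eigenvalue of modulus one, the eigenvector and
the half-step vector lie in the null spaces of the two Hermitian parts. The sum
of the two half-step equations expresses the second vector through the first.
Both ingredients are classical, the second being the familiar relation between
a resolvent and a Cayley transform. Our contribution is to combine them in
Lemma~\ref{key}, which settles every condition but one without further
computation. The remaining condition is handled as in \cite{MS}, with the
quadratic forms left in factored form. No result of \cite{MS} is assumed.

We write $\rho(\cdot)$, $\nul(\cdot)$ and $\ev(\cdot)$ for the spectral
radius, the null space and the set of (nonzero) eigenvectors of a matrix, and
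$\I$ for the identity. We use two standard facts: if $H$ is HPSD, then
$v^*Hv=0$ exactly when $Hv=0$; and for square matrices $U$ and $V$, the
products $UV$ and $VU$ have the same eigenvalues.

Section~\ref{sec:PPS} recalls the method and states the theorem, and
Section~\ref{sec:conv} contains the proof. Section~\ref{sec:choice} draws a
consequence for the choice of the splitting, and Section~\ref{sec:conc}
concludes.

\section{The PPS method}\label{sec:PPS}

From now on $\Sigma$ is HPD and
\begin{equation}\label{split}
  \A=\PP_1+\PP_2,\qquad
  \HH_i:=\tfrac12(\PP_i+\PP_i^*)\ \text{ is HPSD for } i=1,2.
\end{equation}
The matrices $\Sigma+\PP_i$ are PD, hence nonsingular. The PPS iteration is
\[
  \begin{cases}
    (\Sigma+\PP_1)u^{k+\frac12}=(\Sigma-\PP_2)u^k+b,\\
    (\Sigma+\PP_2)u^{k+1}=(\Sigma-\PP_1)u^{k+\frac12}+b.
  \end{cases}
\]
It converges to the solution of \eqref{system} from every starting vector
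precisely when $\rho(\Gamma)<1$, where
\[
  \Gamma=UV,\qquad U=(\Sigma+\PP_2)^{-1}(\Sigma-\PP_1),\qquad
  V=(\Sigma+\PP_1)^{-1}(\Sigma-\PP_2).
\]
Exchanging $\PP_1$ and $\PP_2$ turns $UV$ into $VU$, so it does not change
$\rho(\Gamma)$.

In the next statement, (i)--(vi) are the conditions announced in
\cite[Section~2]{MS}, and (vii) and (viii) are those of
\cite[Theorem~3.3]{MS}.

\begin{theorem}[Masoudi and Salkuyeh]\label{main}
Let $\A$ be PD with a splitting \eqref{split}, and let $\Sigma$ be HPD. Each
of the following conditions implies $\rho(\Gamma)<1$.
\begin{enumerate}[\rm(i)]
\item $\PP_1$ or $\PP_2$ is HPSD.
\item $\PP_1$ or $\PP_2$ is skew-Hermitian.
\item $\PP_1$ or $\PP_2$ is PD.
\item $\nul(\PP_1)\cup\nul(\HH_2)=\C^n$ or $\nul(\PP_2)\cup\nul(\HH_1)=\C^n$.
\item $\K:=\A+\PP_2^*\Sigma^{-1}\PP_1^*\Sigma^{-1}\A$ is PD.
\item $\PP_1\Sigma^{-1}\PP_2=\PP_2\Sigma^{-1}\PP_1$.
\item $\ev(\Gamma)\cap\nul(\HH_2)\subseteq\nul(\PP_2)$.
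\item $\ev(\Gamma)\subseteq\nul(\PP_2)\cup\nul(\HH_1)$.
\end{enumerate}
\end{theorem}

\section{Convergence of the PPS method}\label{sec:conv}

We measure vectors in the norm $\norm{v}:=(v^*\Sigma^{-1}v)^{1/2}$. Expanding
the squares gives
\begin{equation}\label{kellogg}
  \norm{(\Sigma+\PP_i)v}^2-\norm{(\Sigma-\PP_i)v}^2=4\,v^*\HH_iv\ \ge 0 .
\end{equation}
For an eigenpair $(\lambda,x)$ of $\Gamma$, let $y:=Vx$ be the half-step
vector. Then
\begin{equation}\label{half}
  (\Sigma+\PP_1)y=(\Sigma-\PP_2)x,\qquad
  (\Sigma-\PP_1)y=\lambda(\Sigma+\PP_2)x .
\end{equation}

\begin{lemma}\label{key}
Assume \eqref{split}, and let $(\lambda,x)$ be an eigenpair of $\Gamma$.
\begin{enumerate}[\rm(a)]
\item We have $|\lambda|\le1$. If $|\lambda|=1$, then $\HH_2x=0$ and
$\HH_1y=0$.
\item If $|\lambda|=1$ and $\A$ is PD, then $\HH_2\Sigma^{-1}\PP_2x\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{kellogg} and \eqref{half},
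\begin{equation}\label{chain}
  |\lambda|\,\norm{(\Sigma+\PP_2)x}=\norm{(\Sigma-\PP_1)y}
  \le\norm{(\Sigma+\PP_1)y}=\norm{(\Sigma-\PP_2)x}
  \le\norm{(\Sigma+\PP_2)x}.
\end{equation}
The last norm is positive, so $|\lambda|\le1$. If $|\lambda|=1$, both
inequalities are equalities, and \eqref{kellogg} gives $\HH_1y=\HH_2x=0$.

(b) The second equation in \eqref{half} shows that $y\ne0$. Since
$\HH_1+\HH_2$ is HPD and $\HH_1y=0$, we have $\HH_2y\ne0$. Adding the two
equations in \eqref{half} gives
\[
  2y=(\lambda+1)x+(\lambda-1)\Sigma^{-1}\PP_2x .
\]
Multiplying by $\HH_2$, we get
$0\ne2\HH_2y=(\lambda-1)\HH_2\Sigma^{-1}\PP_2x$.
\end{proof}

The next theorem contains the bound and the formula of
\cite[Theorems~3.1 and~3.2]{MS}. It does not require $\A$ to be PD, and only
condition (v) of Theorem~\ref{main} depends on it. Put
\[
  q_i(v):=\frac{\norm{(\Sigma-\PP_i)v}}{\norm{(\Sigma+\PP_i)v}}\quad(v\ne0),
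  \qquad q_i(0):=0,\qquad f_i:=\max_v q_i(v),
\]
and, with $\B:=\Sigma+\PP_1\Sigma^{-1}\PP_2$, so that
$\K=\B^*\Sigma^{-1}\A$,
\[
  r_1(x):=\norm{\B x}^2+\norm{\A x}^2,\qquad r_2(x):=x^*(\K+\K^*)x .
\]

\begin{theorem}\label{radius}
Assume \eqref{split}. Every eigenpair $(\lambda,x)$ of $\Gamma$ satisfies
\begin{equation}\label{bound}
  |\lambda|=q_1(y)\,q_2(x)\le\min\{f_1q_2(x),\,f_2q_1(y)\}\le1 ,
\end{equation}
as well as $r_1(x)\ge r_2(x)\ge0$, $r_1(x)>0$ and
\begin{equation}\label{formula}
  |\lambda|^2=\frac{r_1(x)-r_2(x)}{r_1(x)+r_2(x)} .
\end{equation}
Thus $\rho(\Gamma)^2$ is the maximum of this quotient over $\ev(\Gamma)$, and
$\rho(\Gamma)<1$ if and only if $r_2$ has no zero in $\ev(\Gamma)$.
\end{theorem}

\begin{proof}
The two equalities in \eqref{chain} give $|\lambda|=q_1(y)q_2(x)$, both sides
being zero if $y=0$. Also $q_i\le f_i\le1$ by \eqref{kellogg}. This proves
\eqref{bound}.

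We have $(\Sigma+\PP_1)\Sigma^{-1}(\Sigma-\PP_1)
=(\Sigma-\PP_1)\Sigma^{-1}(\Sigma+\PP_1)$ and
$(\Sigma\pm\PP_1)\Sigma^{-1}(\Sigma\pm\PP_2)=\B\pm\A$. Multiplying the second
equation in \eqref{half} by $(\Sigma+\PP_1)\Sigma^{-1}$ and using the first,
we therefore obtain
\[
  (\B-\A)x=\lambda(\B+\A)x .
\]
Now $\norm{(\B\pm\A)x}^2=r_1(x)\pm r_2(x)$, and $\B+\A$ is nonsingular. Hence
$r_1(x)+r_2(x)>0$ and \eqref{formula} holds. The inequalities for $r_1$ and
$r_2$ follow from $0\le|\lambda|\le1$.
\end{proof}

To pass to the notation of \cite{MS}, put
$\tilde\PP_i=\Sigma^{-1/2}\PP_i\Sigma^{-1/2}$ and $\tilde v=\Sigma^{1/2}v$.
Then $\norm{(\Sigma\pm\PP_i)v}$ is the Euclidean norm of
$(\I\pm\tilde\PP_i)\tilde v$. The two entries of the minimum in \eqref{bound}
are their $m_1(\tilde x)$ and $m_2(\tilde y)$, and our $r_i(x)$ is their
$r_i(\tilde x)$.

\begin{proof}[Proof of Theorem~\ref{main}]
Under (v), $r_2$ is positive on all nonzero vectors, and
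Theorem~\ref{radius} applies.

In cases (i)--(iv) we may exchange $\PP_1$ and $\PP_2$, so we assume that the
second alternative holds. Suppose that $\rho(\Gamma)\ge1$. By Lemma~\ref{key}
there is an eigenpair $(\lambda,x)$ with $|\lambda|=1$ and
\begin{equation}\label{obstruction}
  \HH_2x=0,\qquad \HH_2\Sigma^{-1}\PP_2x\ne0 .
\end{equation}
In particular $\HH_2$ is singular but not zero, which excludes (ii) and (iii).
Moreover $\HH_2x=0$ while $\PP_2x\ne0$, which excludes (i) and (vii). Since
$\A$ is PD we also have $\HH_1x\ne0$, which excludes (iv) and (viii).

Finally, (vi) says that the matrices $T_i=\Sigma^{-1}\PP_i$ commute. Then
$T_2$ commutes with $\Gamma=(\I+T_2)^{-1}(\I-T_1)(\I+T_1)^{-1}(\I-T_2)$, so
$T_2x$ is zero or another eigenvector for $\lambda$. Lemma~\ref{key}(a) gives
$\HH_2T_2x=0$, contrary to \eqref{obstruction}.
\end{proof}

\section{Choosing the matrices $\PP_1$ and $\PP_2$}\label{sec:choice}

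The proof of Theorem~\ref{main} is complete. We add that
\eqref{obstruction} identifies exactly when one part of the splitting
guarantees convergence on its own. By symmetry, the indices $1$ and $2$ may be
exchanged in the following statement.

\begin{theorem}\label{sharp}
Fix an HPD matrix $\Sigma$ and a PSD matrix $\PP_2$. The following are
equivalent.
\begin{enumerate}[\rm(a)]
\item $\Sigma^{-1}\PP_2$ maps $\nul(\HH_2)$ into itself.
\item $\rho(\Gamma)<1$ for every PSD matrix $\PP_1$ such that $\PP_1+\PP_2$
is PD.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{key} shows that (a) implies (b). If (a) fails, choose
$x\in\nul(\HH_2)$ such that $y:=-\Sigma^{-1}\PP_2x$ is not in $\nul(\HH_2)$,
scaled so that $y^*y=1$. Put $z=\Sigma x$. The number $y^*z=-x^*\PP_2^*x$ has
real part $-x^*\HH_2x=0$. Hence
\[
  S:=zy^*-yz^*-(y^*z)\,yy^*
\]
is skew-Hermitian and $Sy=z$. Let $\PP_1=\I-yy^*+S$. Its Hermitian part
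$\I-yy^*$ is HPSD, with null space spanned by $y$. As $\HH_2y\ne0$, the matrix
$\PP_1+\PP_2$ is PD. The relations $\PP_1y=\Sigma x$ and $\PP_2x=-\Sigma y$
give \eqref{half} with $\lambda=-1$. Thus $\Gamma x=-x$, and (b) fails.
\end{proof}

For instance, the construction with $\Sigma=\I$ and $x=(1,0)^T$ produces
\[
  \PP_1=\begin{bmatrix}1&1\\-1&0\end{bmatrix},\qquad
  \PP_2=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\qquad
  \A=\begin{bmatrix}1&2\\-2&1\end{bmatrix},\qquad \Gamma x=-x .
\]
So positive definiteness of $\A$ alone does not ensure convergence.

\begin{remark}
Condition (a) holds for every $\Sigma$ if $\nul(\HH_2)=\nul(\PP_2)$, a
property known in optimization as paramonotonicity \cite{Iusem}. This covers
the saddle point splittings of \cite[(3.10), (3.11)]{MS}, in which $\A$ is PD
and one part is block diagonal, with one PD block and one zero block. Their
convergence is attributed there to condition (iv). That condition does not
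apply, since the null spaces involved are proper subspaces and two proper
subspaces never cover $\C^n$. The conclusion is nevertheless correct, by
Theorem~\ref{sharp}, or by (vii), with the indices exchanged.
\end{remark}

\section{Conclusion}\label{sec:conc}

For a PD system split into two PSD parts, the PPS iteration can fail to
converge only if some eigenvector $x$ of the iteration matrix lies in
$\nul(\HH_2)$ while $\Sigma^{-1}\PP_2x$ does not. This follows from one chain
of inequalities and the sum of the two half-steps. It accounts for all the
sufficient conditions of Masoudi and Salkuyeh except (v), which is read off
from the eigenvalue equation. It also describes exactly, for a given shift,
the PSD parts that give convergence whenever the other part is PSD and the sum
is PD.

\end{document}
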